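# One Estimator for All Roots: Covariance and Precision Matrix Estimation under Sparsity on an Unknown Monotone Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphical lasso exploits sparsity of the precision matrix. Its $k$-root version exploits sparsity of a matrix root, which has to be selected. We show that the selection can be avoided. We propose a covariance estimator that has no tuning parameter and needs one eigen-decomposition per observation. For data with bounded sub-Gaussian norm and $n\gtrsim\log p$, its entrywise error is $O(\sqrt{\log p/n})$. Up to an error of the same order, its eigenvalues are majorized by the true ones. As a result, its squared Frobenius error is $O(\|A\|_1\sqrt{\log p/n}+p\log p/n)$ simultaneously for all representations $\Sigma=f(A)$ with $f$ nondecreasing and 1-Lipschitz.

For Gaussian data with a known bound on the largest eigenvalue, a shrinkage step removes the factor $p$ from the second term. The resulting rate is minimax optimal over a wide range of $\ell_1$ balls, even when $f$ is known and has slopes bounded below. Under the sparse PCA conjecture, no polynomial-time method improves the exponent $1/2$ for all monotone $f$, even for graphs of degree four. When the slopes of $f$ have a known positive lower bound, a second algorithm gives faster rates for exactly sparse $A$.

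*Keywords:* Graphical lasso, High-dimensionality, Majorization, Matrix roots, Oracle inequality.

## 1. Introduction

Portfolio selection, discriminant analysis and network inference all require an estimate of a large covariance matrix $\Sigma$ or of its inverse $\Omega$. With $n$ observations of $p$ variables, the sample covariance matrix $S$ has accurate entries as soon as $n\gg\log p$. Its eigenvalues, however, are far too spread unless $n\gg p$.

The available remedies fall into two groups. The first corrects the eigenvalues and imposes no structure (Ledoit and Wolf 2004; Abadir et al. 2014; Lam 2016). These methods rely on sample eigenvectors, so they generally lose the entrywise accuracy of $S$ when $p\gg n$. The second group assumes that $\Sigma$ is sparse (Bickel and Levina 2008; Cai and Zhou 2012) or that $\Omega$ is sparse, as the graphical lasso (glasso) does (Banerjee et al. 2008; Rothman et al. 2008). Sparsity is not preserved by matrix functions, so the guarantees of these methods depend on choosing the right scale.

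Avagyan et al. (2017) connected the two groups. They apply the glasso to $S^{1/k}$, whose eigenvalues are less spread, and choose $k$ by BIC. For fixed $k$, if $\Omega^{1/k}$ has $s$ nonzero entries, they obtain a squared Frobenius error of order $(p+s)\log p/n$. Their argument requires this quantity to vanish, and it assumes that $S^{1/k}$ is entrywise as accurate as $S$.

Other scales have also been studied. Battey (2019) treats estimation on a given or estimated sparsity scale, and Zwiernik (2023) develops convex estimators for a known link function. Segarra et al. (2017) recover a sparse network from the eigenvectors of an unknown function of it.

This line of work raises two questions. Can the excess spread of $S$ be removed while its entrywise accuracy is kept? Can one computable estimator serve all roots, and all other monotone scales, at once?

In this paper, we answer the first question positively for sub-Gaussian data and deduce a positive answer to the second for $\ell_1$ sparsity. Suppose that $\Sigma=f(A)$ for an unknown nondecreasing 1-Lipschitz function $f$, and that the sub-Gaussian norm is bounded. If $A$ has bounded spectral norm and $d$ nonzero entries per row, our squared error per variable is $O(\sqrt{d\log p/n})$. Thus $n\gg d\log p$ observations suffice, with no knowledge of $f$ or $d$ and no further smoothness of $f$. To our knowledge, no earlier polynomial-time estimator was shown to be minimax over $\ell_1$ balls on all these scales simultaneously.

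We build on several known ideas.

- Abadir et al. (2014) and Lam (2016) estimate variances along eigenvectors computed from other observations. We do the same, but take the eigenvectors from an entrywise power of the current residual.
- This choice is an instance of the approachability strategy of Blackwell (1956), with the polynomial potential of Cesa-Bianchi and Lugosi (2003).
- In regression, calibration and small residual correlations are known to handle an unknown monotone link (Kalai and Sastry 2009; Gopalan et al. 2023). Okoroafor et al. (2025) obtain both properties through approachability. Our oracle inequality is a matrix counterpart of that principle.

The paper proceeds as follows. Section 2 defines the estimator and controls its entries and eigenvalues. Section 3 gives the oracle inequality over all scales. Section 4 provides statistical and computational lower bounds. Section 5 treats strictly increasing scales, and Section 6 concludes. Appendix A contains the proofs.

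## 2. Proposed adaptive pinching framework

We first fix the notation. All matrices are real, symmetric and $p\times p$, with $p\ge2$, and $\langle A,B\rangle=\operatorname{trace}(AB)$. The componentwise $\ell_q$ norm is $\|A\|_q$, so $\|A\|_2$ is the Frobenius norm. The spectral and nuclear norms are $\|A\|_{\rm spec}$ and $\|A\|_*$. A scalar function acts on a matrix through its eigenvalues. The letters $c$ and $C$ denote positive constants that may change from line to line.

We observe independent copies $X_1,\dots,X_n$ of a centered vector $X$ with covariance $\Sigma$, and we set $S=n^{-1}\sum_tX_tX_t^T$. From now on, $q$ is the smallest even integer with $q\ge2\log p$. Our basic assumption is the following.

**A1:** $n\ge4q$, and $E\exp\{(u^TX)^2/M\}\le2$ for every unit vector $u$.

For Gaussian data the moment condition holds with $M=\frac83\|\Sigma\|_{\rm spec}$. We write
$$\lambda=75M\sqrt{q/n}.$$

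In its dual form, the glasso maximizes $\log\det W$ subject to $\|W-S\|_\infty\le\nu$. It therefore minimizes one convex measure of eigenvalue spread among the matrices that are entrywise close to $S$. We look for a matrix close to $S$ that is no more spread than $\Sigma$ according to *every* convex measure.

For an orthonormal basis $u_1,\dots,u_p$, the associated *pinching* is
$$\Phi(B)=\sum_{l=1}^p(u_l^TBu_l)\,u_lu_l^T .$$
It is the orthogonal projection onto the matrices that are diagonal in this basis. Start from $\Theta_0=0$ and repeat the following steps for $t=1,\dots,n$.

1. Let $Z_t$ have entries $(\Theta_{t-1})_{ij}^{\,q-1}$.
2. Let $\Phi_t$ be the pinching in an eigenbasis of $Z_t$, chosen by any fixed measurable rule.
3. Set $\Theta_t=\Theta_{t-1}+X_tX_t^T-\Phi_t(X_tX_t^T)$.

The proposed estimator is
$$\widehat\Sigma=\frac1n\sum_{t=1}^n\Phi_t(X_tX_t^T)=S-\frac{\Theta_n}{n}. \tag{1}$$
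It is positive semidefinite and does not use $M$. Counting an eigen-decomposition as $O(p^3)$ operations, its cost is $O(np^3)$.

As an illustration, suppose that entry $(1,2)$ dominates the residual $\Theta_{t-1}$. The entrywise power suppresses the other entries, so the basis contains vectors close to $(e_1\pm e_2)/\sqrt2$. The pinching then nearly preserves entry $(1,2)$ of the next observation, and that residual nearly stops growing.

**Theorem 1.** *Assume A1, and let $\bar\Sigma=n^{-1}\sum_t\Ph_t(\Sigma)$, the average of the matrices $\Phi_t(\Sigma)$. The eigenvalues of $\bar\Sigma$ are majorized by those of $\Sigma$:*
$$\operatorname{trace}G(\bar\Sigma)\le\operatorname{trace}G(\Sigma)\quad\text{for every convex function }G. \tag{2}$$
*Moreover, with probability at least $1-3p^{-2}$,*
$$\|\widehat\Sigma-\bar\Sigma\|_{\rm spec}\le\lambda,\qquad \|\widehat\Sigma-\Sigma\|_\infty\le\lambda,\qquad \|\bar\Sigma-\Sigma\|_\infty\le\lambda. \tag{3}$$

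No sparsity is assumed, and $p$ may be exponentially large in $n$. On the event (3), all eigenvalues of $\widehat\Sigma$ lie in $[\lambda_{\min}(\Sigma)-\lambda,\ \lambda_{\max}(\Sigma)+\lambda]$. By comparison, for standard Gaussian data with $p\gg n$, the matrix $S$ is singular and has eigenvalues of order $p/n$.

## 3. Estimation without Root Selection

We call $A$ a *monotone representation* of $\Sigma$ if $\Sigma=f(A)$ for some nondecreasing 1-Lipschitz function $f$. Other Lipschitz constants, decreasing functions and shifts are covered by an affine change of $A$. Define
$$H(A)=\sum_{i,j}\min\{A_{ij}^2,\ \lambda|A_{ij}|\}\ \le\ \lambda\|A\|_1 .$$

We also consider a shrunken estimator, which uses $M$. Let $\hat c=\operatorname{trace}(S)/p$ and $\eta(x)=\operatorname{sign}(x)(|x|-2\lambda)_+$, and set
$$\widetilde\Sigma=\hat cI+\eta(\widehat\Sigma-\hat cI).$$

**Theorem 2.** *Assume A1, and let $H_*$ be the infimum of $H(A)$ over all monotone representations of $\Sigma$.*

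*(a) On the event (3),*
$$\|\widehat\Sigma-\Sigma\|_2^2\le4H_*+2p\lambda^2 .$$

*(b) If $X$ is Gaussian, then with probability at least $1-4p^{-2}$ and for an absolute constant $C$,*
$$\|\widetilde\Sigma-\Sigma\|_2^2\le C(H_*+\lambda^2).$$

To estimate the precision matrix in the Frobenius norm, we add the usual eigenvalue condition.

**A2:** $0<\underline\alpha\le\lambda_{\min}(\Omega)\le\lambda_{\max}(\Omega)\le\bar\alpha$.

**Corollary 1.** *Assume A1 and suppose that the event (3) holds.*

*(a) Under A2, if $\lambda\le1/(2\bar\alpha)$, then*
$$\|\widehat\Sigma^{-1}-\Omega\|_2^2\le C\Big(\lambda\inf_{k\ge1}k\,\|\Omega^{1/k}-I\|_1+p\lambda^2\Big),$$
*where $C$ depends only on $\underline\alpha$ and $\bar\alpha$.*

*(b) For any nonsingular $\Sigma$, the matrix $\widehat\Sigma_+=\widehat\Sigma+\lambda I$ satisfies*
$$\operatorname{trace}(\Omega\widehat\Sigma_+)-\log\det(\Omega\widehat\Sigma_+)-p\le2\lambda\|\Omega\|_1 .$$

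The infimum in (a) runs over all real $k\ge1$. Letting $k\to\infty$ shows that it is also at most $\|\log\Omega\|_1$. No root of $S$ is computed, and nothing is assumed about such roots. Part (b) bounds Stein's loss with no condition on the smallest eigenvalue of $\Sigma$.

## 4. Lower Bounds

The data are Gaussian throughout this section.

### 4.1. Statistical optimality

**Theorem 3.** *Let $a,\kappa>0$ and $\varepsilon\in(0,1)$. Let $f$ be nondecreasing and 1-Lipschitz, with $f(-a)>0$ and $f(x)-f(y)\ge\kappa(x-y)$ for $-a\le y\le x\le a$. Put $\sigma=\sqrt{\log p/n}$. There are $c,C>0$, depending only on $f,a,\kappa,\varepsilon$, such that if*
$$p\ge C,\qquad n\ge\log^2p,\qquad \sigma\le R\le\min\{p^{2-\varepsilon}\sigma,\ p/\sigma\},$$
*then every estimator $\check\Sigma$ satisfies*
$$\sup_{\|A\|_1\le R,\ \|A\|_{\rm spec}\le a}P_{\Sigma=f(A)}\big(\|\check\Sigma-\Sigma\|_2^2\ge cR\sigma\big)\ge\tfrac12 .$$

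Theorem 2(b) gives the matching upper bound $CR\sigma$. In this range, not knowing the scale therefore costs at most a constant factor. The proof of Theorem 3 is a standard packing argument.

### 4.2. Computational optimality

If $A$ has only $s$ nonzero entries, one may hope for the rate $s\log p/n$. For general monotone scales, there is a computational obstruction. We use the following form of a standard conjecture.

**Sparse PCA conjecture.** Fix $\varepsilon\in(0,1/2)$, and let $p=n^2$ and $b=\lfloor n^{(1+\varepsilon)/2}\rfloor$. No randomized polynomial-time test distinguishes $N(0,I)$ from $N(0,I+\frac12vv^T)$ with vanishing error from $n$ observations, uniformly over vectors $v$ having $b$ entries equal to $\pm b^{-1/2}$ and all others zero.

Versions of this conjecture follow from the planted clique hypothesis (Berthet and Rigollet 2013; Gao et al. 2017; Brennan and Bresler 2019).

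Let $f_0(x)=1+\min\{(x-3.5)_+,\,0.5\}$. Let $\mathcal C_s$ consist of the matrices $f_0(A)$, where $A$ has entries in $\{0,\pm1\}$, at most four nonzero entries per row, and at most $s$ nonzero entries in total.

**Theorem 4.** *Take $\varepsilon$, $p$ and $b$ as above, and $s=4b$. Consider bounds on $\|\check\Sigma-\Sigma\|_2^2$ that hold with probability tending to one, uniformly over $\mathcal C_s$.*

*(a) The estimator $\widetilde\Sigma$ attains $Cs\sqrt{\log p/n}$, and exhaustive search attains $Cs\log p/n$.*

*(b) Under the sparse PCA conjecture, no polynomial-time estimator attains $O(s\,n^{-1/2-\varepsilon})$, even if it knows $f_0$.*

Zhang et al. (2014) found a related gap between slow and fast rates in sparse regression.

## 5. Strictly Increasing Scales

The function $f_0$ has flat parts. We now exclude these.

**A3:** The data are Gaussian, $0\preceq\Sigma\preceq I$, and $A=g(\Sigma)$, where $x-y\le g(x)-g(y)\le L(x-y)$ for all $x\ge y$. The constant $L$ is known and $g$ is unknown.

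Under A2, all roots satisfy this condition after rescaling.

### 5.1. Screening without a scale

For $0\preceq W\preceq I$, let $P_t(W)$ be the spectral projector on the eigenvalues larger than $t$. Given $\beta\in(0,1]$, define the graph
$$T(W)=\Big\{(i,j):\ i\ne j,\ \int_0^1|P_t(W)_{ij}|\,dt\ge\frac{\beta}{2L}\Big\}.$$

**Proposition 1.** *The graph $T(W)$ has degree at most $4L^2/\beta^2$. For every $L$-Lipschitz function $g$, the matrix $A=g(\Sigma)$ satisfies*
$$\sum_{i\ne j,\ (i,j)\notin T(W),\ |A_{ij}|\ge\beta}A_{ij}^2\le4L^2\|W-\Sigma\|_2^2 .$$

Thus an accurate estimate of $\Sigma$ yields one sparse graph that misses few strong edges on any Lipschitz scale.

### 5.2. Faster rates

Let $\rho$ be a known bound on the total size of the weak edges:
$$\sum_{i\ne j}|A_{ij}|\,\mathbf 1\{|A_{ij}|<\beta\}\le\rho. \tag{4}$$
Put $\ell=\log(pn)$, $\gamma=1/(2L^2)$ and $\Delta_j^2=p(1-\gamma)^j$. For a large constant $C_1=C_1(L)$, put
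$$m_j=\big\lceil C_1\ell\,(p\beta^{-2}\Delta_j^{-2}+\rho^2\Delta_j^{-4})\big\rceil .$$
Start from $W_0=0$. For $j=0,1,\dots$, repeat the following steps while $m_j$ unused observations remain.

1. Compute the sample covariance matrix $S_j$ of $m_j$ new observations.
2. Let $\mathcal U_j$ be the linear span of the diagonal matrices, the matrices supported on $T(W_j)$, and all functions of $W_j$.
3. Let $\widehat D_j$ maximize $\langle D,S_j-W_j\rangle$ over the convex set
$$\mathcal D_j=\{U+B:\ U\in\mathcal U_j,\ \|B\|_1\le\rho+4L^2\Delta_j^2/\beta,\ \|U+B\|_2\le L\Delta_j\}.$$
4. Let $W_{j+1}$ be the Frobenius projection of $W_j+\gamma\widehat D_j$ onto $\{W:0\preceq W\preceq I\}$.

Let $\widehat W$ denote the last iterate. There are at most $n$ rounds, and each solves a convex program of polynomial size.

**Theorem 5.** *Under A3 and (4), with probability at least $1-p^{-2}$,*
$$\|\widehat W-\Sigma\|_2^2\le C\Big(\frac{p\,\ell}{\beta^2n}+\rho\sqrt{\frac\ell n}\Big),$$
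*where $C$ depends only on $L$.*

Suppose that $A$ has at most $s$ nonzero entries, with $s\ge p$ and $n\ge\ell$. If all its nonzero off-diagonal entries are at least $c\sqrt{p/s}$ in modulus, we may take $\rho=0$ and obtain $Cs\ell/n$. For $\log n\lesssim\log p$, this is the rate of Avagyan et al. (2017), now with an unknown scale and with $p\gg n$ allowed.

With no condition on the sizes of the entries, we may take $\rho=s\beta$ and $\beta^3=(p/s)\sqrt{\ell/n}$. This gives $Cp^{1/3}(s\ell/n)^{2/3}$.

## 6. Conclusions

For sub-Gaussian data, the excess spread of the sample eigenvalues can be removed while keeping the entrywise rate of $S$. This single property gives an $\ell_1$ oracle inequality on every monotone Lipschitz scale, so the root and the penalty need not be selected. After shrinkage, the rate is minimax optimal in the range of Theorem 3. Under the sparse PCA conjecture, its exponent is also the best possible in polynomial time over all these scales.

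Our guarantees concern $\Sigma$ and $\Omega$. We do not estimate the pair $(f,A)$, which need not be identifiable. Under A3, we do not know whether the rate $s\log p/n$ can be attained in polynomial time with no condition on the sizes of the entries. We have not studied the methods numerically.

## Appendix A. Analytical Results

We use three standard facts.

First, if $A$ and $B$ have eigenpairs $(\alpha_a,v_a)$ and $(\beta_b,w_b)$, then for any functions $f$ and $h$,
$$\langle f(A)-f(B),h(A)-h(B)\rangle=\sum_{a,b}\{f(\alpha_a)-f(\beta_b)\}\{h(\alpha_a)-h(\beta_b)\}(v_a^Tw_b)^2. \tag{A.1}$$
Scalar Lipschitz and monotonicity bounds therefore carry over to the Frobenius norm.

Second, $B\mapsto\operatorname{trace}G(B)$ is convex when $G$ is convex. It is nonincreasing in the semidefinite order when $G$ is nonincreasing.

Third, let $S'$ be the sample covariance matrix of $m$ Gaussian observations with $\|\Sigma\|_{\rm spec}\le K$. For a fixed matrix $V$, Bernstein's inequality gives
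$$P(|\langle V,S'-\Sigma\rangle|\ge x)\le2\exp\Big(-cm\min\Big\{\frac{x^2}{K^2\|V\|_2^2},\frac{x}{K\|V\|_{\rm spec}}\Big\}\Big). \tag{A.2}$$

**Proof of Theorem 1:** The pinching $\Phi(\Sigma)$ is the average of $O\Sigma O^T$ over the orthogonal matrices $O=\sum_l\pm u_lu_l^T$. Hence $\bar\Sigma$ is a convex combination of orthogonal conjugates of $\Sigma$, and (2) follows by convexity.

Let $E_t$ denote expectation given $X_1,\dots,X_{t-1}$. These observations determine the basis $(u_l)$ of $\Phi_t$. Put $y_l=u_l^TX_t$ and $r_t=\Theta_t-\Theta_{t-1}$, so that
$$(r_t)_{ij}=X_{ti}X_{tj}-\sum_ly_l^2u_{li}u_{lj}.$$
Assumption A1 gives $E(u^TX)^{2m}\le m!M^m$ for unit $u$ and integers $m\ge1$. Also $\sum_l|u_{li}u_{lj}|\le1$ by the Cauchy–Schwarz inequality. Minkowski's inequality now yields
$$E_t|(r_t)_{ij}|^m\le m!\,(2M)^m. \tag{A.3}$$
Since $\Phi_t$ is self-adjoint and $\Phi_t(Z_t)=Z_t$, we also have
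$$\langle Z_t,r_t\rangle=0. \tag{A.4}$$

Let $a_t=(p^{-2}E\|\Theta_t\|_q^q)^{1/q}$. As $q$ is even, we can expand $\|\Theta_{t-1}+r_t\|_q^q$ entry by entry with the binomial formula. The linear term vanishes by (A.4). Using (A.3), Hölder's inequality and $\binom qm m!\le q^m$, we get
$$a_t^q\le a_{t-1}^q+\sum_{m=2}^q(2Mq)^ma_{t-1}^{q-m}.$$

We claim that $a_t\le b_t$, where $b_t^2=16M^2q(q+t)$. This holds at $t=0$. Suppose that it holds at $t-1$, and put $x=2Mq/b_{t-1}\le1/2$. Then $a_t^q\le b_{t-1}^q(1+2x^2)$. Since $q\ge2$,
$$a_t^2\le b_{t-1}^2(1+4x^2/q)=b_t^2,$$
which proves the claim.

We have $p^{2/q}\le e$ and $n\ge4q$. By Markov's inequality, except with probability $e^{-q}\le p^{-2}$,
$$\|S-\widehat\Sigma\|_\infty\le e^2b_n/n\le33.5\,M\sqrt{q/n}.$$
The same argument applies to the increments $X_tX_t^T-\Sigma$. They satisfy (A.3), and their linear term has zero expectation. So $\|S-\Sigma\|_\infty$ obeys the same bound with the same probability.

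Next, consider the spectral norm. Write $n(\widehat\Sigma-\bar\Sigma)=\sum_tN_t$, where
$$N_t=\sum_l(y_l^2-E_ty_l^2)\,u_lu_l^T .$$
For $|\theta|\le1/(4M)$,
$$E_t\exp\{\theta(y_l^2-E_ty_l^2)\}\le1+\sum_{m\ge2}(2M|\theta|)^m\le e^{8M^2\theta^2}.$$
The basis is known before $X_t$ is observed, so $E_te^{\theta N_t}\preceq e^{8M^2\theta^2}I$. Following Ahlswede and Winter (2002), we apply the Golden–Thompson inequality $\operatorname{trace}e^{A+B}\le\operatorname{trace}(e^Ae^B)$ repeatedly. This gives
$$E\operatorname{trace}\exp\Big(\theta\sum_tN_t\Big)\le p\,e^{8nM^2\theta^2}.$$
Take $x=8M\sqrt{q/n}\le4M$ and $\theta=\pm x/(16M^2)$. Then
$$P(\|\widehat\Sigma-\bar\Sigma\|_{\rm spec}>x)\le2pe^{-2q}\le p^{-2}.$$
Since $\|\cdot\|_\infty\le\|\cdot\|_{\rm spec}$, the three estimates imply (3). ∎

**Proof of Theorem 2:** We first show that the error of any pinching is controlled by a linear functional.

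**Lemma 1.** *If $A$ is a monotone representation of $\Sigma$ and $\Phi$ is a pinching, then*
$$\|\Sigma-\Phi(\Sigma)\|_2^2\le\langle A,\Sigma-\Phi(\Sigma)\rangle .$$

**Proof of Lemma 1:** Let $\Sigma=f(A)$, and let $(\alpha_a,v_a)$ be the eigenpairs of $A$. The matrix with entries $K_{ab}=\sum_l(u_l^Tv_a)^2(u_l^Tv_b)^2$ is symmetric and nonnegative, and its rows sum to one. Hence, for any function $h$,
$$\langle h(A),\Sigma-\Phi(\Sigma)\rangle=\frac12\sum_{a,b}K_{ab}\{h(\alpha_a)-h(\alpha_b)\}\{f(\alpha_a)-f(\alpha_b)\}.$$
For $h=f$, the left side equals $\|\Sigma-\Phi(\Sigma)\|_2^2$, because $\Phi$ is an orthogonal projection. Replacing $h=f$ by $h(x)=x$ cannot decrease any term on the right, as $f$ is nondecreasing and 1-Lipschitz. This proves the lemma.

We work on the event (3), which does not depend on the representation. Fix a monotone representation $\Sigma=f(A)$, and let $A'$ retain the entries with $|A_{ij}|>\lambda$. Then
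$$H:=H(A)=\lambda\|A'\|_1+\|A-A'\|_2^2 .$$
Put $\delta=\|\bar\Sigma-\Sigma\|_2$. By convexity and Lemma 1,
$$\delta^2\le\frac1n\sum_t\|\Sigma-\Phi_t(\Sigma)\|_2^2\le\langle A,\Sigma-\bar\Sigma\rangle\le\lambda\|A'\|_1+\delta\|A-A'\|_2 .$$
Thus $\delta^2\le2H$. Since $\|\widehat\Sigma-\bar\Sigma\|_2^2\le p\lambda^2$, part (a) follows.

For (b), we use the usual argument for a nuclear norm penalty (Koltchinskii et al. 2011). Write $B^\circ=B-p^{-1}\operatorname{trace}(B)I$. Pinchings preserve the trace, so $\widehat\Sigma-\hat cI=\widehat\Sigma^\circ$, and $\|\widehat\Sigma^\circ-\bar\Sigma^\circ\|_{\rm spec}\le2\lambda$.

The matrix $\widehat B=\eta(\widehat\Sigma^\circ)$ minimizes $\frac12\|\widehat\Sigma^\circ-B\|_2^2+2\lambda\|B\|_*$. Compare its objective value with that of an arbitrary $B$. The duality between the spectral and nuclear norms gives
$$\|\widehat B-\bar\Sigma^\circ\|_2^2\le\|B-\bar\Sigma^\circ\|_2^2+8\lambda\|B\|_* .$$
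Choose $B=f(A')^\circ$. By (A.1), $\|B-\bar\Sigma^\circ\|_2\le\|A-A'\|_2+\delta$. Moreover,
$$\|B\|_*\le2\|f(A')-f(0)I\|_*\le2\|A'\|_*\le2\|A'\|_1 .$$
Hence $\|\widehat B-\bar\Sigma^\circ\|_2^2\le22H$. Finally,
$$\widetilde\Sigma-\Sigma=(\widehat B-\bar\Sigma^\circ)+(\bar\Sigma-\Sigma)+p^{-1}\operatorname{trace}(S-\Sigma)\,I .$$
By (A.2) with $V=I/\sqrt p$ and $K=M$, the last term has Frobenius norm at most $C\lambda$ with probability at least $1-p^{-2}$. ∎

**Proof of Corollary 1:** Put $b=1/\underline\alpha$ and $g(x)=kb^{1+1/k}(1-x^{-1/k})$. Then $g'\ge1$ on $(0,b]$, so
$$g(\Sigma)=kb^{1+1/k}(I-\Omega^{1/k})$$
is a monotone representation of $\Sigma$. The factor $b^{1+1/k}$ is bounded uniformly in $k\ge1$. Theorem 1 gives $\lambda_{\min}(\widehat\Sigma)\ge1/(2\bar\alpha)$, and therefore $\|\widehat\Sigma^{-1}-\Omega\|_2\le2\bar\alpha^2\|\widehat\Sigma-\Sigma\|_2$. Theorem 2(a) now proves (a).

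For (b), we have $\widehat\Sigma_+\succeq\bar\Sigma$. By (2), $\log\det\widehat\Sigma_+\ge\log\det\bar\Sigma\ge\log\det\Sigma$. The loss is therefore at most $\langle\Omega,\widehat\Sigma_+-\Sigma\rangle\le2\lambda\|\Omega\|_1$. ∎

**Proof of Theorem 3:** Put $s=\lceil R/\sigma\rceil$, $N=\binom p2$ and $\tau=c_0\sigma$, where $c_0\le1/4$ is small. Choose $s$ unordered off-diagonal pairs uniformly at random, and give them independent symmetric signs and modulus $\tau$. The resulting matrix $A$ satisfies $\|A\|_1=2s\tau\le R$.

By Chernoff's bound, the maximal degree $d$ has expectation at most $C(s/p+\log p)$. Conditionally on the support, the bound of Bandeira and van Handel (2016) gives $E\|A\|_{\rm spec}\le C\tau(\sqrt d+\sqrt{\log p})$. Our assumptions then imply $E\|A\|_{\rm spec}\le Cc_0$. For small $c_0$, the event $\|A\|_{\rm spec}\le a$ has probability at least $1/2$. We take as prior the law of $A$ conditioned on this event.

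By (A.1), the Kullback–Leibler divergence of $N(0,f(A))^{\otimes n}$ from $N(0,f(0)I)^{\otimes n}$ is at most $Cn\|A\|_2^2\le Cc_0^2s\log p$. This also bounds the mutual information between $A$ and the data.

Suppose that $f(A)$ and $f(A')$ lie in one Frobenius ball of radius $\kappa\tau\sqrt{s/2}$. By (A.1), $\|A-A'\|_2^2\le2s\tau^2$, so the two supports share at least $s/2$ pairs. For large $p$, the prior mass of any such ball is thus at most
$$2\cdot2^s(s/N)^{s/2}\le p^{-\varepsilon s/4}.$$
By Fano's inequality, an estimator falls within this radius of $f(A)$ with probability at most
$$\frac{Cc_0^2s\log p+\log2}{(\varepsilon/4)\,s\log p}\le\frac12,$$
provided that $c_0$ is small and $p$ is large. Since $s\tau^2\ge c_0^2R\sigma$, the result follows. ∎

**Proof of Theorem 4:** The bound for $\widetilde\Sigma$ follows from Theorem 2(b) with $M=4$ and $\|A\|_1\le s$.

Next, let $\check\Sigma$ minimize $\|S-\Sigma'\|_2$ over $\Sigma'\in\mathcal C_s$. A candidate with error $V=\Sigma'-\Sigma$ can be selected only if $\langle V,S-\Sigma\rangle\ge\|V\|_2^2/2$. As $\|V\|_{\rm spec}\le1$, this has probability at most $2\exp(-cn\|V\|_2^2)$ by (A.2). There are at most $(3p^2)^s$ candidates, so a union bound proves (a).

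For all large $b$, there is a 4-regular graph on $b$ vertices whose second eigenvalue is at most $3.5$. This follows from Friedman (2008), since $3.5>2\sqrt3$. Given $v$ as in the conjecture, place this graph on the support of $v$ and give edge $(i,j)$ the sign of $v_iv_j$. The resulting matrix satisfies $Av=4v$, and all its other eigenvalues are at most $3.5$. Hence
$$f_0(A)=I+\tfrac12vv^T\in\mathcal C_s,\qquad f_0(0)=I\in\mathcal C_s .$$
An estimator as in (b) has squared error $O(n^{-\varepsilon/2})$ under both hypotheses. Rejecting when $\|\check\Sigma-I\|_2>1/4$ gives a polynomial-time test with vanishing error, contrary to the conjecture. ∎

**Proof of Proposition 1:** Put $\mathcal E_{ij}=\int_0^1|P_t(W)_{ij}|\,dt$. Each $P_t(W)$ is an orthogonal projector, so
$$\sum_j\mathcal E_{ij}^2\le\int_0^1\sum_jP_t(W)_{ij}^2\,dt\le1 .$$
This gives the degree bound.

We also have $g(W)=g(0)I+\int_0^1g'(t)P_t(W)\,dt$. Hence $|g(W)_{ij}|\le L\mathcal E_{ij}<\beta/2$ for off-diagonal pairs outside $T(W)$. If such a pair has $|A_{ij}|\ge\beta$, then $|A_{ij}|\le2|A_{ij}-g(W)_{ij}|$. It remains to sum the squares and use $\|A-g(W)\|_2\le L\|\Sigma-W\|_2$, which follows from (A.1). ∎

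**Proof of Theorem 5:** We show by induction that $\|W_j-\Sigma\|_2\le\Delta_j$. This holds for $j=0$. Fix a round, drop the index $j$, and put $F=\Sigma-W$ and $\xi=S_j-\Sigma$.

Consider $D_*=A-g(W)$. By (A.1),
$$\langle D_*,F\rangle\ge\|F\|_2^2,\qquad\|D_*\|_2\le L\Delta .$$
Let $B$ be the off-diagonal part of $A$ outside $T(W)$. Then $D_*-B\in\mathcal U$. By (4) and Proposition 1, $\|B\|_1\le\rho+4L^2\Delta^2/\beta$. Thus $D_*\in\mathcal D$.

Next, we bound the noise. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. This space has dimension at most $Cp/\beta^2$ and is independent of the new observations. For $D=U+B\in\mathcal D$,
$$\langle D,\xi\rangle=\langle D,\Pi\xi\rangle+\langle B,\xi-\Pi\xi\rangle .$$
Apply (A.2) to an orthonormal basis of $\mathcal U$, and to the projections onto $\mathcal U^\perp$ of the matrices $(e_ie_k^T+e_ke_i^T)/2$. Since $m\ge\ell$, except with probability $p^{-2}/n$,
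$$\|\Pi\xi\|_2\le C\sqrt{\frac{p\ell}{\beta^2m}},\qquad\|\xi-\Pi\xi\|_\infty\le C\sqrt{\frac\ell m}.$$
Using $\Delta\le\sqrt p$ and taking $C_1$ large, we obtain
$$\sup_{D\in\mathcal D}|\langle D,\xi\rangle|\le C\sqrt{\frac\ell m}\Big(\frac{\Delta\sqrt p}\beta+\rho\Big)\le\frac{\Delta^2}8 .$$

The definition of $\widehat D$ now gives $\langle\widehat D,F\rangle\ge\|F\|_2^2-\Delta^2/4$. The projection in step 4 does not increase the distance to $\Sigma$. As $\gamma\le1/2$,
$$\|W_{j+1}-\Sigma\|_2^2\le(1-2\gamma)\|F\|_2^2+\frac{\gamma\Delta^2}2+\gamma^2L^2\Delta^2\le(1-\gamma)\Delta^2 .$$
This completes the induction. Over at most $n$ rounds, the total failure probability is at most $p^{-2}$.

Finally, let $\widehat W=W_J$. The stopping rule and the geometric growth of the batch sizes imply
$$n<\sum_{j\le J}m_j\le C\ell\,\big(p\beta^{-2}\Delta_J^{-2}+\rho^2\Delta_J^{-4}\big).$$
One of the two terms on the right is at least $n/2$. Solving for $\Delta_J^2$ proves the theorem. ∎
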